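# ON THE VALUE OF BINARY EXPANSIONS IN LIFT-AND-PROJECT HIERARCHIES

Claude

*Autonomous unpublished manuscript*

Owen and Mehrotra showed that, when an integer variable $x_1$ is replaced by its $k$-bit expansion, a sequential convexification must process all $k$ bits to eliminate more than half of the fractional ranges $(a,a+1)$. We solve the corresponding problem for three hierarchies: the intersection of sequential convexifications, and the Sherali–Adams and Lasserre hierarchies with multipliers in the binary variables. In each, the least level that implies all cuts from the disjunction $x_1\le a$ or $x_1\ge a+1$, for every bounded problem, lies between $r(a)$ and $r(a)+O(\log^*k)$. Here $r(a)$ is the larger of the number of zeros of $a$ and the number of ones of $a+1$. More than half of the ranges are therefore eliminated from level $k/2+(0.337\ldots+o(1))\sqrt k$ on, and no encoding with $k+o(k)$ binary variables lowers the leading term. For a two-variable problem with a half-integral vertex and almost all $a$, we also give nearly matching bounds on the part of the integrality gap that the last two hierarchies remove at lower levels.

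## 1. INTRODUCTION

Writing a bounded integer variable in base two makes the tools of 0-1 programming available for a general mixed-integer program. It also hides the simplest disjunctions of the original model. In this paper we determine how much lifting is needed to get those disjunctions back.

Consider the problem

$$\text{minimize } c^Tx\quad\text{subject to } x\in K,\quad x_1,\dots,x_p\in\mathbb Z,\tag{MILP}$$

where $K\subseteq\mathbb R^n$ is a polytope. We follow one integer variable $x_1$, with bounds $0\le x_1\le M=2^k-1$. Its fractional values lie in the $M$ *ranges* $(a,a+1)$, $a=0,\dots,M-1$.

Owen and Mehrotra (2002) applied the sequential convexification of Balas et al. (1993) to the bits of $x_1$. They proved that the most significant bits should be taken first, and that all $k$ bits are needed to eliminate more than half of the ranges (their Theorems 3 and 11). Aprile et al. (2021) extended this analysis to a broad class of reformulations. They expressed the number of variables needed for given ranges as a set covering problem and solved it for the classical reformulations. Roy (2007) and Bonami and Margot (2015) obtained strong cuts from a unary reformulation. Dash et al. (2018) showed that unimodular reformulations, which use $M$ binary variables, have the strongest split closures among reformulations that treat each variable separately.

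The counts of Owen and Mehrotra and of Aprile et al. concern convexification over one chosen set of variables. A lift-and-project hierarchy uses all sets of $t$ variables and combines the results before projecting. To our knowledge, the level at which a hierarchy eliminates a given range has not been determined. We prove the following.

1. For every $a$, this level is $r(a)$ up to an additive $O(\log^*k)$ (Theorem 2). The upper bound holds for the plain intersection of sequential convexifications, and the lower bound holds for the Lasserre hierarchy.
2. For almost all ranges the level is $(1/2+o(1))k$, and we find its limiting distribution (Corollary 3). At such a level, one sequential convexification eliminates an exponentially small proportion of the ranges.
3. For any reformulation with $k'$ binary variables, level $t$ of the Lasserre hierarchy eliminates at most $\sum_{i=1}^t\binom{k'}{i}$ ranges (Theorem 8).
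4. For a two-variable problem with a vertex at $x_1=a+1/2$, and almost all $a$, level $t$ removes a fraction $2^{-\Theta(1+k/t)}$ of the integrality gap in the Sherali–Adams hierarchy, up to a constant factor. For the Lasserre hierarchy the exponent is of order $1+k/t^2$, up to a factor $\log^2t$. Both estimates assume that $t$ exceeds an absolute constant (Theorem 9).

Several ideas come from elsewhere. The lower bound in item 1 uses a nearly integral right-hand side. This is a known source of hard instances for the unweighted knapsack constraint, which has been studied in depth (Cook and Dash 2001, Laurent 2003, Kurpisz et al. 2015, 2021, 2026). The Lasserre bounds in item 4 adapt the doubling argument of Beigel (1994) and the block polynomials of Klivans and Servedio (2006) for decision lists; see also Podolskii and Proskurin (2022). Those papers ask only for the correct sign of a polynomial, whereas we also need low-degree certificates of its inequalities.

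Section 2 defines the relaxations, and §3 works through an example. Items 1–3 are proved in §4 and item 4 in §5.

## 2. BINARY REFORMULATION AND RELAXATIONS

### 2.1. Binary Reformulation

Let $X(u)=\sum_{i=0}^{k-1}2^iu_i$. The *compact reformulation* of $K$ is

$$K_B=\{(x,u): x\in K,\ u\in[0,1]^k,\ x_1=X(u)\}.$$

We expand only $x_1$. Expanding other variables as well can only shrink the relaxations below, and our negative examples have a single integer variable.

We write $a_i$ for bit $i$ of the $k$-bit expansion of $a\in\{0,\dots,M-1\}$. Let $m$ be the lowest position with $a_m=0$, and put

$$I_0=\{i>m:a_i=0\},\qquad I_1=\{i>m:a_i=1\}.$$

Then $a$ has $|I_0|+1$ zeros and $a+1$ has $|I_1|+1$ ones, so

$$r(a)=1+\max\{|I_0|,|I_1|\}.$$

Put $d_i=u_i$ for $i\in I_0$ and $d_i=1-u_i$ for $i\in I_1$. On $K_B$ we have

$$x_1-a=2^mu_m-\sum_{l<m}2^l(1-u_l)+\sum_{i\in I_0}2^id_i-\sum_{j\in I_1}2^jd_j.\tag{1}$$

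### 2.2. Relaxations

Sequential convexification over a set $S$ of bits produces

$$C_S=\operatorname{conv}\{(x,u)\in K_B:u_i\in\{0,1\}\text{ for } i\in S\}.$$

Our weakest hierarchy is the operator considered by Cornuéjols and Dubey (2023),

$$\mathrm B_t(K)=\operatorname{Proj}_x\bigcap_{|S|\le t}C_S .$$

For the other two hierarchies, regard polynomials in $u$ as functions on $\{0,1\}^k$. A *literal* is $u_i$ or $1-u_i$. Let $\mathcal J_t$ be the cone generated by products of at most $t$ literals. It contains every nonnegative function of $t$ bits. Let $\mathcal S_t$ be the cone of sums of squares of polynomials of degree at most $t$. We have $\mathcal J_t\subseteq\mathcal S_t$, and in both families the indices add under multiplication.

Consider linear functionals $L$ on expressions $g_0(u)+\sum_lx_lg_l(u)$ that satisfy

$$L(1)=1,\qquad L(g\ell)\ge0\ \ (g\in\mathcal J_t),\qquad L(g)\ge0\ \ (g\in\mathcal J_{t+1})\tag{2}$$

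for every inequality $\ell(x,u)\ge0$ defining $K_B$. An equation counts as two inequalities. The points $(L(x_1),\dots,L(x_n))$ form the relaxation $\mathrm{SA}_t(K)$ of Sherali and Adams (1990, 1994). Replacing $\mathcal J$ by $\mathcal S$ gives $\mathrm{Las}_t(K)$, the relaxation of Lasserre (2001) with multipliers in the binary variables. We have

$$\mathrm{Las}_t(K)\subseteq \mathrm{SA}_t(K)\subseteq \mathrm B_t(K).\tag{3}$$

For the second inclusion, let $|S|\le t$ and let $g$ run over the indicators of the assignments to $S$. These lie in $\mathcal J_t$ and sum to one. If $L(g)>0$, then $(L(gx),L(gu))/L(g)$ is a point of $K_B$ that is binary on $S$. If $L(g)=0$, then $(L(gx),L(gu))=0$ because $K_B$ is bounded. Hence $(L(x),L(u))\in C_S$.

### 2.3. Closing a Range

Let

$$K^a=\operatorname{conv}\{x\in K:x_1\le a\text{ or }x_1\ge a+1\}.$$

Level $t$ of a hierarchy $\mathrm R$ *closes* the range $(a,a+1)$ if $\mathrm R_t(K)\subseteq K^a$ for every $K$. Let $\tau_{\mathrm R}(a)$ be the least such $t$.

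In these terms, Lemma 7 and Theorems 8 and 9 of Owen and Mehrotra (2002) say that $\operatorname{Proj}_xC_S$ closes the range exactly when $S\supseteq\{m,\dots,k-1\}$. They also show that, among sets of at most $t$ bits, the top $t$ bits give the smallest projection. Projecting first and intersecting afterward therefore closes only $2^t-1$ ranges.

We use the standard description of split cuts by mixed-integer rounding (Nemhauser and Wolsey 1990).

**Lemma 1.** *Let $\varphi$ be an affine function that is nonnegative on $K^a$ but not on $K$. There are $\rho\in(0,1)$ and an affine function $y=y(x)$ with*

$$y\ge0,\qquad y\ge x_1-a-\rho\qquad\text{on }K,\tag{4}$$

*such that $\varphi\ge0$ is a positive multiple of*

$$y\ge(1-\rho)(x_1-a).\tag{5}$$

**Proof.** Linear programming duality gives $\lambda,\mu\ge0$ such that $\varphi+\lambda(x_1-a)$ and $\varphi+\mu(a+1-x_1)$ are nonnegative on $K$. If a side of the disjunction is empty, any large multiplier will do. Neither multiplier is zero, since $\varphi$ is negative somewhere on $K$. Take $\rho=\mu/(\lambda+\mu)$ and $y=(\varphi+\lambda(x_1-a))/(\lambda+\mu)$. ∎

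## 3. CLOSING A RANGE IN AN EXAMPLE MILP

Let $k=5$ and $a=24$, whose expansion is $11000$. Then $m=0$, $I_0=\{1,2\}$ and $I_1=\{3,4\}$. For $0<\rho<1$, take

$$K=\{(x_1,y):0\le x_1\le31,\ \max\{0,x_1-24-\rho\}\le y\le31\}.$$

No set of four bits removes the vertex $(24+\rho,0)$. Indeed, start from the expansion of $24$ and move the remaining free bit if it is one of the lowest three. Otherwise start from the expansion of $25$ and do the same.

The four convexifications nevertheless produce useful inequalities in the lifted space. The following are instances of Lemma 4 below and its reflection.

| $S$ | Inequality valid on $C_S$ | Multiplier |
|---|---|---|
| $\{0,1,3,4\}$ | $y\ge(1-\rho)(u_0+2d_1-3d_3-3d_4)$ | $\rho/2$ |
| $\{0,2,3,4\}$ | $y\ge(1-\rho)(u_0+2d_2-3d_3-3d_4)$ | $\rho/2$ |
| $\{0,1,2,3\}$ | $y\ge x_1-24-\rho(u_0+d_1+d_2-4d_3)$ | $3(1-\rho)/4$ |
| $\{0,1,2,4\}$ | $y\ge x_1-24-\rho(u_0+d_1+d_2-12d_4)$ | $(1-\rho)/4$ |

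In the weighted sum all binary variables cancel, leaving $y\ge(1-\rho)(x_1-24)$. By Lemma 1, $\mathrm B_4$ closes this range.

The first two sets contain all the ones of $a+1$, and the last two contain all the zeros of $a$. Each has one further bit. We next show that very few further bits are ever needed.

## 4. PROPERTIES OF THE BINARY EXPANSIONS

The following theorem is our main result. As usual, $\log^*k$ is the number of applications of $\log_2$ that bring $k$ down to at most one.

**Theorem 2.** *For all $k\ge2$ and $0\le a\le2^k-2$,*

$$r(a)\le\tau_{\mathrm{Las}}(a)\le\tau_{\mathrm{SA}}(a)\le\tau_{\mathrm B}(a)\le r(a)+O(\log^*k),$$

*with an absolute implied constant. More precisely:*

*(i) There are at most $k+1$ sets $S$, depending only on $a$ and $k$ and each of size at most $r(a)+O(\log^*k)$, such that $\operatorname{Proj}_x\bigcap_SC_S\subseteq K^a$ for every $K$.*

*(ii) If $t<r(a)$, then for every $\varepsilon>0$ there are a polytope $K$ and a linear objective for which $\mathrm{Las}_t(K)$ gives less than $\varepsilon$ times the improvement in the bound given by $K^a$.*

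**Corollary 3.** *Fix $z\in\mathbb R$ and let $t=k/2+z\sqrt k/2+o(\sqrt k)$. In each of the three hierarchies, the proportion of ranges closed at level $t$ tends to $\max\{0,2\Phi(z)-1\}$ as $k\to\infty$, where $\Phi$ is the standard normal distribution function. The least level that closes more than half of the ranges is*

$$k/2+\left(\tfrac12\Phi^{-1}(3/4)+o(1)\right)\sqrt k=k/2+(0.337\ldots+o(1))\sqrt k .$$

### 4.1. The Upper Bound

Fix $y$ and $\rho$ satisfying (4). Write $l\prec i$ if $m<l<i$ and $a_l\ne a_i$. Define weights on $I_0\cup I_1$, from the lowest position upward, by

$$w_i=1+\sum_{l\prec i}w_l,$$

and let

$$W(u)=u_m+\sum_{i\in I_0}w_id_i-\sum_{j\in I_1}w_jd_j .$$

We shall derive the two inequalities $y\ge(1-\rho)W$ and $y\ge x_1-a-\rho W$, which together imply (5). Each is an average of inequalities that need few binary restrictions. For $i\in I_0$ put

$$D_i=2^i-1-(a\bmod2^i)=\sum_{l<i,\ a_l=0}2^l\ \ge 1.$$

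**Lemma 4.** *Let $h_i\ge0$ for $i\in I_0\cup I_1$, and put $P_i=1+\sum_{l\prec i}h_l$. Suppose that*

$$h_j=P_j\quad(j\in I_1),\qquad h_i\le P_i+D_i\quad(i\in I_0).$$

*Let $S=\{m\}\cup I_1\cup\{i\in I_0:h_i>0\}$. Then $y\ge(1-\rho)H(u)$ on $C_S$, where*

$$H(u)=u_m+\sum_{i\in I_0}h_id_i-\sum_{j\in I_1}h_jd_j .$$

**Proof.** First, $h_i\le2^i$ for all $i$, by induction. For $j\in I_1$ we have $h_j\le1+\sum_{l<j}2^l=2^j$. For $i\in I_0$ we have $h_i\le1+(a\bmod2^i)+D_i=2^i$.

Take $(x,u)\in K_B$ with $u$ binary on $S$. We claim that

$$H\le0\qquad\text{or}\qquad x_1-a\ge\max\{1,H\}.$$

In the first case the lemma follows from $y\ge0$. In the second, it follows from $y\ge x_1-a-\rho\ge(1-\rho)(x_1-a)$.

Suppose that $d_i=0$ for all $i\in S\setminus\{m\}$. Then $H=u_m$, and if $u_m=1$, equation (1) gives $x_1-a\ge1$.

Otherwise let $i$ be the largest element of $S\setminus\{m\}$ with $d_i=1$. If $i\in I_1$, then $H\le1+\sum_{l\prec i}h_l-h_i=0$. If $i\in I_0$, then $d_j=0$ for all $j\in I_1$ above $i$, so (1) gives

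$$x_1-a\ge2^i-(2^m-1)-\sum_{j\prec i}2^j=D_i+1 .$$

Since $h_l\le2^l$ for all $l$, it also gives

$$x_1-a-H\ge(2^i-h_i)-(2^m-1)-\sum_{j\prec i}(2^j-h_j)=D_i+P_i-h_i\ge0 .$$

This proves the claim. ∎

Put $\varepsilon_i=\min\{1,w_i/D_i\}$ for $i\in I_0$, and let $e(a)=\lceil\sum_{i\in I_0}\varepsilon_i\rceil$.

**Lemma 5.** *There are at most $|I_0|+1$ sets $S$, depending only on $a$ and $k$ and each of size at most $|I_1|+1+e(a)$, such that $y\ge(1-\rho)W(u)$ on $\bigcap_SC_S$.*

**Proof.** The polytope $\{z\in[0,1]^{I_0}:\sum z_i\le e(a)\}$ is integral and contains $(\varepsilon_i)$. By Carathéodory's theorem there is a random set $E\subseteq I_0$, taking at most $|I_0|+1$ values, with $|E|\le e(a)$ and $\Pr(i\in E)=\varepsilon_i$.

Given $E$, define $h$ from the lowest position upward:

- If $i\in I_0$ and $w_i<D_i$, let $h_i=D_i$ when $i\in E$ and $h_i=0$ otherwise.
- At every other position let $h_i=P_i$.

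A position $i\in I_0$ of the second kind has $\varepsilon_i=1$, so it always belongs to $E$. Lemma 4 therefore applies, and its inequality is valid on $C_S$ for $S=\{m\}\cup I_1\cup E$.

We show by induction that $\mathbb Eh_i=w_i$. At a position of the first kind, $\mathbb Eh_i=\varepsilon_iD_i=w_i$. At one of the second kind, $\mathbb Eh_i=1+\sum_{l\prec i}\mathbb Eh_l=w_i$. Thus $\mathbb EH=W$, and averaging the inequalities proves the lemma. ∎

The number of further bits is small because the weights $w_i$ grow more slowly than the powers of two.

**Lemma 6.** *We have $e(a)=O(\log^*k)$, uniformly in $a$.*

**Proof.** Let $\alpha_q$ be one plus the total weight of the elements of $I_0$ up to position $m+q$. Define $\beta_q$ in the same way for $I_1$, and put $T_q=\alpha_q+\beta_q$.

Passing to the next position replaces one of $\alpha_q,\beta_q$ by $T_q$ and leaves the other unchanged. Hence $\max\{\alpha_{q+1},\beta_{q+1}\}=T_q$ and $T_{q+2}\le T_{q+1}+T_q$. From $T_0=2$ and $T_1=3$ we obtain $T_q\le2(1.62)^q$.

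Let $i=m+q'$ belong to $I_0$, and let $m+q$ be the preceding zero of $a$, where $q\ge0$. Each position between them has weight $\alpha_q$. Therefore

$$w_i=\beta_q+(q'-q-1)\alpha_q\le(q'-q)T_q .$$

Since $D_i\ge2^q$, it follows that

$$\varepsilon_i\le\min\{1,\ 2(q'-q)(0.81)^q\}.$$

Different $i$ have different $q$, so the steps with $q'-q\le1.1^q$ contribute at most $2\sum_{q\ge0}0.9^q=20$ in total. Every other step contributes at most one and takes $q$ beyond $q+1.1^q$. All positions are below $k$, so there are $O(\log^*k)$ such steps. ∎

**Proof of Theorem 2(i).** Lemmas 5 and 6 give

$$y\ge(1-\rho)W\tag{6}$$

from sets of size at most $|I_1|+1+O(\log^*k)$. Now apply the reflection

$$x_1'=M-x_1,\quad u'_i=1-u_i,\quad a'=M-1-a,\quad\rho'=1-\rho,\quad y'=y-(x_1-a-\rho).$$

We have $x_1'-a'-\rho'=-(x_1-a-\rho)$, so (4) holds for the primed quantities. The bits of $a'$ are the complements of those of $a+1$. Thus the reflection exchanges $I_0$ and $I_1$ and preserves $m$, $d_i$ and $w_i$. It follows that $W'=1-W$.

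The two lemmas now give $y'\ge\rho(1-W)$, that is,

$$y\ge x_1-a-\rho W,\tag{7}$$

from sets of size at most $|I_0|+1+O(\log^*k)$. Adding $\rho$ times (6) to $1-\rho$ times (7) yields (5).

At most $|I_0|+|I_1|+2\le k+1$ sets have been used, and they do not depend on $K$, $y$ or $\rho$. By Lemma 1, every inequality valid for $K^a$ holds on the intersection of the corresponding $C_S$. ∎

### 4.2. The Lower Bound

We argue for an arbitrary reformulation. Let $Q\subseteq\mathbb R\times[0,1]^{k'}$ be a polytope that contains a point $(s,v_s)$ with $v_s\in\{0,1\}^{k'}$ for each $s=0,\dots,M$. Replace $K_B$ by $\{(x,u):x\in K,\ (x_1,u)\in Q\}$ and define $\mathrm{Las}_t$ as before.

**Lemma 7.** *Suppose that there are $\lambda_0,\dots,\lambda_a$ such that*

$$q(v_{a+1})=\sum_{s\le a}\lambda_sq(v_s)\tag{8}$$

*for all polynomials $q$ of degree at most $t$. For the interval $K=[0,a+1-\eta]$, the maximum of $x_1$ over $\mathrm{Las}_t(K)$ tends to $a+1$ as $\eta\downarrow0$.*

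**Proof.** Put $\Lambda=\sum\lambda_s^2$ and $\delta=2\eta\Lambda$. Take $\eta\le1/2$ so small that $(a+1)\delta\le1$. Give mass $\delta$ to each point $(s,v_s)$ with $s\le a$, and give the remaining mass to $(a+1,v_{a+1})$. Let $L$ be the expectation under this distribution.

Every constraint except $x_1\le a+1-\eta$ holds on the support of the distribution. For this last constraint and $\deg q\le t$, equation (8) and the Cauchy–Schwarz inequality give

$$L\big(q^2(a+1-\eta-x_1)\big)\ge\eta\Lambda\sum_{s\le a}q(v_s)^2-\eta\,q(v_{a+1})^2\ge0 .$$

Hence $L$ is feasible, and $L(x_1)=a+1-O(\eta)$. ∎

**Proof of Theorem 2(ii).** By reflection we may assume that $a+1$ has more than $t$ ones. Consider the subcube obtained by changing any subset of these ones to zeros. A polynomial of degree at most $t$ has alternating sum zero over this subcube. All its vertices other than $v_{a+1}$ represent integers at most $a$, so (8) holds.

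Maximize $x_1$ over the interval of Lemma 7. The set $K^a=[0,a]$ improves the bound by $1-\eta$, whereas the improvement from $\mathrm{Las}_t(K)$ tends to zero. ∎

Together with (3), parts (i) and (ii) give the chain of inequalities in Theorem 2.

**Proof of Corollary 3.** Choose $a$ uniformly and let $\nu$ be its number of ones. Then $a$ has $k-\nu$ zeros and $a+1$ has $\nu-m+1$ ones. By Theorem 2, each $\tau_{\mathrm R}(a)$ differs from $k/2+|\nu-k/2|$ by at most $m+O(\log^*k)$. We have $\Pr(m\ge j)\le2^{-j}$. The central limit theorem therefore shows that $(\tau_{\mathrm R}(a)-k/2)/(\sqrt k/2)$ converges in distribution to the absolute value of a standard normal variable. Both assertions follow. ∎

### 4.3. Other Reformulations

One might hope to lower the level with a different encoding, such as a Gray code. A dimension count limits what any encoding can do.

**Theorem 8.** *For every reformulation with $k'$ binary variables as in §4.2, level $t$ of the Lasserre hierarchy closes at most $\sum_{i=1}^t\binom{k'}{i}$ ranges.*

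**Proof.** Evaluation at $v_s$ is a nonzero linear functional on the polynomials of degree at most $t$. These polynomials form a space of dimension $\sum_{i=0}^t\binom{k'}{i}$. If $(a,a+1)$ is closed, Lemma 7 shows that evaluation at $v_{a+1}$ is outside the span of the evaluations at $v_0,\dots,v_a$. The span starts with dimension one, and each closed range raises its dimension. ∎

Suppose that $k'=k+o(k)$ and $t\le(1/2-\varepsilon)k$ for a fixed $\varepsilon>0$. Then the bound is at most $2^{(1-\Omega(1))k}$, an exponentially small proportion of the ranges. The leading term $k/2$ attained by the compact reformulation is thus optimal among reformulations of this size.

## 5. PROGRESS AT A HALF-INTEGRAL VERTEX

The instances in §4.2 have nearly integral vertices. We now place the vertex in the middle of the range and measure the progress made at each level. Consider

$$\text{minimize } y\quad\text{subject to}\quad y\ge\pm(2x_1-2a-1),\quad0\le x_1\le M.\tag{9}$$

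The linear relaxation has value $0$, and the disjunction at $a$ gives the integer optimum $1$. Let $\kappa_{\mathrm{SA}}(t,a)$ and $\kappa_{\mathrm{Las}}(t,a)$ be the values of the level-$t$ relaxations. They are the fractions of the integrality gap that these relaxations remove.

For convenience $y$ has no upper bound. A sufficiently large bound $y\le U$ changes the values arbitrarily little. To see this, mix a feasible $L$ with weight $\delta$ of the expectation under uniform $u$, with $x_1=X(u)$ and $y=|2x_1-2a-1|$. The mixture $L'$ satisfies $L'(g(U-y))\ge(\delta U-C)\operatorname{mean}(g)$ for every multiplier $g$, where $C$ does not depend on $g$ or $U$.

Let $\omega$ be the number of runs, that is, maximal strings of equal bits, in the $k$-bit expansion of $a$.

**Theorem 9.** *For every $a$ and $t\ge1$,*

$$\kappa_{\mathrm{SA}}(t,a)\le2^{-\lfloor(\omega-2)/(9t+12)\rfloor},\qquad\kappa_{\mathrm{Las}}(t,a)\le2^{-\lfloor(\omega-2)/(32t^2+2)\rfloor}.$$

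*For every $a$ and every $t$ above an absolute constant,*

$$\kappa_{\mathrm{SA}}(t,a)\ge17^{-\lceil(k+2)/(t-8)\rceil},\qquad\kappa_{\mathrm{Las}}(t,a)\ge2^{-O(1+k\log^2t/t^2)}.$$

By the Chernoff bound, $\omega\ge k/4+2$ for all but an exponentially small proportion of the $a$. For these $a$, the exponents match up to a constant factor for Sherali–Adams, and up to a factor $O(\log^2t)$ for Lasserre.

Put $s(u)=2X(u)-2a-1$. The equation defining $K_B$ allows us to substitute $X(u)$ for $x_1$ in (2).

**Lemma 10.** *(a) If $1\pm f\in\mathcal J_t$ and $fs-\gamma\in\mathcal J_{t+1}$, then $\kappa_{\mathrm{SA}}\ge\gamma$. The same holds with $\mathcal S$ and $\kappa_{\mathrm{Las}}$.*

*(b) For $\gamma=\kappa_{\mathrm{SA}}$ there is an $f$ with $1\pm f\in\mathcal J_t$ and $fs-\gamma\in\mathcal J_{t+1}$.*

*(c) There is an $f$ of degree at most $2t$ with $|f|\le1$ and $fs\ge\kappa_{\mathrm{Las}}$ on $\{0,1\}^k$.*

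**Proof.** For (a), apply $L$ to the identity

$$y-\gamma=\tfrac12(1+f)(y-s)+\tfrac12(1-f)(y+s)+(fs-\gamma).$$

For (b), note that the products of $\mathcal J_t$ with the bounds on $u$ and $x_1$ already lie in $\mathcal J_{t+1}$. Linear programming duality then gives

$$y-\gamma=g_+(y-s)+g_-(y+s)+g,\qquad g_\pm\in\mathcal J_t,\quad g\in\mathcal J_{t+1}.$$

Comparing coefficients of $y$ gives $g_++g_-=1$. Take $f=g_+-g_-$.

For (c), enlarge $\mathcal S_t$ to the cone of nonnegative functions of degree at most $2t$, and $\mathcal S_{t+1}$ to the cone of all nonnegative functions. This gives a feasible linear program with value at least $\kappa_{\mathrm{Las}}$. Apply duality as in (b). ∎

### 5.1. Limits on the Progress

The highest $\omega-2$ runs of $a$ lie above position $m$, where $a$ and $a+1$ agree. In both arguments we group these runs into consecutive blocks, starting from the top. We may assume that there is at least one complete block.

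**The Lasserre bound.** We use the symmetrization argument of Nisan and Szegedy (1994). Let $q$ have degree at most $2t$ on $\{0,1\}^N$, where $N=16t^2+1$. Suppose that $q(0)=\theta>0$ and that $q\le0$ at all other points. We claim that $q<-2\theta$ somewhere.

Suppose not. The average of $q$ over the points with $j$ ones is a polynomial $\bar q(j)$ of degree at most $2t$, with values in $[-2\theta,\theta]$ at $j=0,\dots,N$. Let $\Delta$ be the maximum of $|\bar q'|$ on $[0,N]$. Then $\Delta\ge\theta$, and the values of $\bar q$ on $[0,N]$ lie in an interval of length $3\theta+\Delta\le4\Delta$. Markov's inequality gives $\Delta\le(2t)^2\cdot4\Delta/N$, a contradiction.

Now take $f$ from Lemma 10(c), and assume $\kappa_{\mathrm{Las}}>0$. Use blocks of $2N$ runs, each of which contains at least $N$ ones and $N$ zeros. Start at the expansion of $a+1$, where $f\ge\kappa_{\mathrm{Las}}$, and process the blocks upward.

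Suppose that $f>0$ at the current point. Changing any nonempty subset of $N$ chosen ones in the next block gives an integer below $a$, where $f<0$. By the claim, one of these changes more than doubles $|f|$. If $f<0$ at the current point, change zeros instead. Each block thus doubles $|f|$, and $|f|\le1$ gives the stated bound. ∎

**The Sherali–Adams bound.** Write $g\preceq g'$ when $g'-g\in\mathcal J_{t+1}$. Let $\|g\|$ be the sum of the absolute values of the coefficients of $g$ in the basis $\chi_T=\prod_{i\in T}(1-2u_i)$. This norm is submultiplicative. We need two facts:

$$\deg g\le t+1\ \Longrightarrow\ -\|g\|\preceq g\preceq\|g\|,\tag{10}$$

$$-\theta\preceq g\preceq\theta\ \Longrightarrow\ \|g\|\le2^{t+1}\theta.\tag{11}$$

The first holds because $1\pm\chi_T\in\mathcal J_{|T|}$. For the second, a nonzero product of at most $t+1$ literals has norm one and mean at least $2^{-t-1}$. Hence $\|\theta\pm g\|\le2^{t+1}\operatorname{mean}(\theta\pm g)$. The two means add to $2\theta$, which gives (11).

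Take $f$ from Lemma 10(b), and use blocks of $9t+12$ runs. We fix the blocks, from the top down, to their values in $a$. Fixing bits preserves $\deg f\le t$ and $fs\succeq0$. We claim that if $-\theta\preceq f\preceq\theta$ before a block is fixed, then the restriction $f'$ satisfies $-\theta/2\preceq f'\preceq\theta/2$.

Let $l$ be the lowest position of the block, and let $s'$ be the corresponding restriction of $s$. Then

$$s'=2^l-2-2(a\bmod2^l)-\sum_{i<l}2^i\chi_{\{i\}},\qquad\text{so}\qquad\|s'\|\le2^{l+1}.$$

The block contains $4(t+1)$ ones at positions $j\ge l+t+4$. For each such $j$, let $f_j$ be the restriction of $f$ in which the block agrees with $a$ except at $j$. Then $f_j(s'-2^{j+1})\succeq0$. By (10) and (11),

$$2^{j+1}f_j\preceq f_js'\preceq2^{t+l+2}\theta,\qquad\text{so}\qquad f_j\preceq\theta/8 .$$

Write $\theta+f$ as a nonnegative combination of products of at most $t+1$ literals. Each product involves at most a quarter of the chosen positions. If it does not involve $j$, it contributes equally to $\theta+f'$ and $\theta+f_j$. Averaging over $j$ gives

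$$\tfrac34(\theta+f')\preceq\operatorname{avg}_j(\theta+f_j)\preceq\tfrac98\theta .$$

Hence $f'\preceq\theta/2$. The same argument with $4(t+1)$ zeros and the function $\theta-f$ gives $f'\succeq-\theta/2$. This proves the claim.

Start with $\theta=1$ and fix all complete blocks. The expansion of $a+1$ is consistent with these restrictions, and $f\ge\kappa_{\mathrm{SA}}$ there. The stated bound follows. ∎

### 5.2. Guaranteed Progress

A leading bit of $s$ can be almost cancelled by the lower bits. We prevent this with a signed-digit recoding of the kind introduced by Avizienis (1961).

**Lemma 11.** *There are functions $e_0,\dots,e_{k+1}$ of $u$, with values in $\{-1,0,1\}$, such that $e_0=-1$ and $s=\sum_i2^ie_i$. The function $e_i$ depends only on those of $u_{i-1},u_{i-2},u_{i-3}$ that exist. The partial sums $\xi_i=\sum_{l\le i}2^le_l$ satisfy*

$$e_i\xi_i-\tfrac38\,2^ie_i^2\in\mathcal J_4 .$$

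**Proof.** For $0\le i\le k$ put $s_i=2\sum_{l<i}2^l(u_l-a_l)-1$. When $u_{i-1}$ and $u_{i-2}$ are fixed, $s_i$ varies in an interval of length less than $2^{i+1}/4$. Round the midpoint of this interval to a nearest multiple $2^{i+1}c_i$, taking $c_0=0$. Then $c_i$ depends only on those two bits, and $\xi_i=s_i-2^{i+1}c_i$ satisfies $|\xi_i|\le\frac58\,2^{i+1}$.

Put $\xi_{-1}=0$, $\xi_{k+1}=s$ and $e_i=2^{-i}(\xi_i-\xi_{i-1})$. Then $e_0=-1$, $e_{k+1}=c_k$, and

$$e_i=u_{i-1}-a_{i-1}-2c_i+c_{i-1}\qquad(1\le i\le k).$$

The bounds on $\xi_i$ and $|s|<2^{k+1}$ give $|e_i|<2$. Since $e_i$ is an integer, it lies in $\{-1,0,1\}$.

Finally, the expression in the lemma equals $\frac58\,2^ie_i^2+e_i\xi_{i-1}$. It is nonnegative, and it is affine once $u_{i-1},u_{i-2},u_{i-3}$ are fixed. A nonnegative affine function on a cube lies in $\mathcal J_1$. Multiplying by the indicators of the assignments to the three bits and summing completes the proof. ∎

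**Proof of the lower bounds in Theorem 9.** Put $z_i=e_i^2$. Fix an integer $h\ge2$ and let $\varepsilon=1/(32h)$. Divide $\{0,\dots,k+1\}$ into consecutive blocks $F_1<\dots<F_N$ of at most $h$ indices, where $N=\lceil(k+2)/h\rceil$. For a subset $J$ of a block, put $n_J=\sum_{j\in J}z_j$.

*A test for zero.* We need a function $\psi$ with $\psi(0)=1$ such that, for all these $J$, the functions

$$\psi(n_J),\qquad1-\psi(n_J),\qquad z_j(\varepsilon-\psi(n_J))\quad(j\in J)\tag{12}$$

lie in $\mathcal J_T$ for Sherali–Adams, or in $\mathcal S_T$ for Lasserre, with $T$ small.

For Sherali–Adams, let $\psi$ vanish on the positive integers. The functions (12) are nonnegative and depend on at most $h+2$ bits, so $T=h+2$ suffices.

For Lasserre, let $Y_D$ be the Chebyshev polynomial of degree $D$ and take

$$\psi(v)=\frac{Y_D(1+(1-v)/h)^2}{Y_D(1+1/h)^2}.$$

Since $Y_D(1+1/h)\ge\frac12(1+\sqrt{2/h})^D$, some $D=O(\sqrt h\log h)$ gives $\psi\le1$ on $[0,h]$ and $\psi\le\varepsilon$ on $[1,h]$.

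By the Markov–Lukács theorem, a polynomial of degree $2D$ that is nonnegative on $[\alpha,\beta]$ equals $\sigma_0+(v-\alpha)(\beta-v)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degree at most $2D$. Apply this to $1-\psi$ on $[0,h]$ and to $\varepsilon-\psi$ on $[1,h]$. We have $n_J,\ h-n_J\in\mathcal J_3$, and for $j\in J$,

$$z_j(n_J-1)=\sum_{l\in J\setminus\{j\}}z_jz_l\in\mathcal J_6 .$$

Hence $T=3D+9$ suffices.

From here on, $\succeq$ refers to $\mathcal J_{T+6}$ or $\mathcal S_{T+6}$, respectively. Every step below uses the functions (12), multiplied by elements of $\mathcal J_6$.

*One block.* For $i$ in a block $F$, put

$$\psi_i=\psi(n_{\{j\in F:j>i\}}),\qquad\psi_i^+=\psi(n_{\{j\in F:j\ge i\}}),$$

and define

$$q_F=\sum_{i\in F}e_i\psi_i,\qquad V_F=\sum_{i\in F}2^iz_i .$$

Since $\psi_j-\psi_j^+=z_j(\psi_j-\psi_j^+)$, telescoping within $F$ gives

$$\sum_{j\ge i}z_j\psi_j=1-\psi_i^++\sum_{j\ge i}z_j\psi_j^+ .\tag{13}$$

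With $i=\min F$, equations (12) and (13) bound $\sum_{j\in F}z_j\psi_j$ above by $1+h\varepsilon\le2$. Because $z_j\pm e_j\in\mathcal J_3$, it follows that $2\pm q_F$ lies in the cone of index $T+3$.

For any $i\in F$, the right side of (13) is $\succeq z_i(1-\psi_i^+)\succeq(1-\varepsilon)z_i$. Multiply by $2^i$, sum over $i\in F$, and use $\sum_{i\le j}2^i\le2^{j+1}$. This gives

$$\sum_{j\in F}2^jz_j\psi_j\succeq\tfrac12(1-\varepsilon)V_F .\tag{14}$$

Now expand

$$q_Fs=\sum_{i\in F}\psi_ie_i\xi_i+\sum_{i,j\in F,\ j>i}2^j\psi_ie_ie_j+\sum_{j>\max F}2^jq_Fe_j .$$

By Lemma 11 and (14), the first sum is $\succeq\frac3{16}(1-\varepsilon)V_F$. In the second sum, $z_j+e_ie_j\in\mathcal J_6$ gives $\psi_ie_ie_j\succeq-\psi_iz_j\succeq-\varepsilon z_j$. That sum is therefore $\succeq-h\varepsilon V_F$. For the third sum,

$$2z_j+q_Fe_j=\tfrac12(2+q_F)(z_j+e_j)+\tfrac12(2-q_F)(z_j-e_j)\succeq0 .$$

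Since $\frac3{16}(1-\varepsilon)-h\varepsilon\ge\frac18$, we conclude that

$$q_{F_b}s\succeq\tfrac18V_{F_b}-2\sum_{b'>b}V_{F_{b'}} .\tag{15}$$

*Combining the blocks.* Put $\lambda_1=1$ and $\lambda_b=16\sum_{b'<b}\lambda_{b'}$ for $b>1$, so that $\sum_b\lambda_b=17^{N-1}$. In the weighted sum of (15), every $V_{F_b}$ with $b>1$ cancels. Also $V_{F_1}\succeq z_0=1$. Thus

$$f=\frac{1}{2\cdot17^{N-1}}\sum_b\lambda_bq_{F_b}$$

satisfies $1\pm f\succeq0$ and $fs\succeq17^{-N}$. By Lemma 10(a), the value at any level $t\ge T+6$ is at least $17^{-N}$.

For Sherali–Adams take $h=t-8$. For Lasserre take $h$ to be the integer part of a sufficiently small constant multiple of $t^2/\log^2t$. ∎

Taking $h=k+2$ gives a concrete separation. For almost all $a$, removing a fraction $1/17$ of the gap in (9) requires level $\Omega(k)$ in the Sherali–Adams hierarchy. Level $O(\sqrt k\log k)$ suffices in the Lasserre hierarchy.

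## 6. CONCLUSIONS

A single sequential convexification needs all $k$ bits to close most ranges. If at most $k+1$ convexifications per range are intersected before projection, about $k/2$ bits in each are enough. Semidefinite constraints lower this level by at most $O(\log^*k)$, and other encodings of essentially the same length do not change its leading term. Semidefinite constraints do help considerably at a half-integral vertex.

These results concern one variable disjunction at a time. They do not lower the worst-case level for the whole integer hull, since $r(0)=k$. We have made no computational study, and the original model offers each of these disjunctions in a single step. We leave open whether the term $O(\log^*k)$ in Theorem 2 can be replaced by a constant, and whether the factor $\log^2t$ in Theorem 9 can be removed.
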